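\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\la}{\leftarrow}
\newcommand{\dw}{\text{D-WFS}^*}
\newcommand{\TW}{{\bf T}^*_{\text{WFS}}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\sens}{\mathrm{sens}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{Lower Bounds for the Transformation-based Computation of Disjunctive Well-founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
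Wang and Zhou define the disjunctive well-founded semantics $\dw$ by adding the Elimination of s-implications to the program transformations of Brass and Dix. We ask how far further transformations can shorten its computation. We construct a normal program and a positive disjunctive program, each of size $O(m)$, with an atom that is false under $\dw$. Removing this atom from the rule heads takes $2^{\Omega(m)}$ unfoldings or inverse unfoldings, even if positive reduction, loop detection and all strongly equivalent replacements are free. We then allow every \emph{$k$-local} step, that is, every step that preserves the stable models in all contexts that add no rules for certain atoms, at most $k$ of which are true in some stable model. For $k\ge2$, the smallest $k$-local derivations for our programs have size $2^{\Theta(\log m+\min\{\sqrt m,\,m/k\})}$. Thus they have polynomial size exactly when $k=\Omega(m/\log m)$, whereas $k=0$ suffices for the well-founded model of any normal program. The bounds need no complexity assumption.
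\end{abstract}

\section{Introduction}\label{sec:intro}

Disjunctive logic programs combine reasoning by cases with default negation. Their stable semantics \cite{GL91} is well established, but the well-founded semantics \cite{VRS91} has been extended to them in several competing ways, e.g.\ \cite{BD99,Prz95,Wan00}. An attraction of the transformation-based approach of Brass and Dix \cite{BD99} is that it gives a definition and a method of computation at once. A program is rewritten by elementary steps, and an atom is found to be false when it has disappeared from the rule heads. Wang and Zhou \cite{WZ05} added a further step, the \emph{Elimination of s-implications}. They obtained a stronger semantics $\dw$ and proposed a bottom-up evaluation for it.

The expensive step in this approach is Unfolding. Brass, Dix, Freitag and Zukowski \cite{BDFZ01} give a normal program whose fully unfolded form is exponential. They also show that for normal programs the growth is avoidable: with other transformations, the well-founded model is reached in linearly many steps and the program never grows. Many further simplification rules have been found since \cite{EFTW04,LC07}, including a complete system for strong equivalence \cite{Won08}. One may therefore hope that a good choice of transformations does for $\dw$ what \cite{BDFZ01} does for the well-founded model.

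However, the lower bounds known to us do not decide this. The example in \cite{BDFZ01} concerns one particular normal form. The bounds in \cite{LR06,SZ14} concern translations between programs and formulas, and \cite{JO08} studies the effect of simplification on tableau proofs. An argument from computational hardness would be conditional, and it would have to limit the cost of checking a single step.

In this paper we answer the question for a class of transformations that is defined semantically. Roughly, a step is \emph{$k$-local} if its soundness for stable models depends on knowing all the rules for at most $k$ atoms. Atoms that are false in every stable model are not counted. Such a step may rewrite the whole program and need not be efficiently checkable. Every transformation of \cite{BD99,BDFZ01,WZ05}, in either direction, is $1$-local, and so is every strongly equivalent replacement.

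We construct a normal program $N_m$ and a positive disjunctive program $P_m$, each of size $O(m)$, from which $\dw$ derives a literal $\naf a$. For both programs we prove the following.
\begin{enumerate}
\item Suppose that $\naf a$ is derived by $u$ unfoldings and $u'$ inverse unfoldings, together with any number of strongly equivalent replacements, positive reductions and loop detections. Then $(u+1)(u'+1)\ge2^{m/2}$.
\item Suppose that $\naf a$ is derived by $t$ arbitrary $k$-local steps, through programs of at most $s$ rules. Then $(k+\log t+2)(\log s+3)\ge m/2$.
\item For all $k\ge2$ and $h\ge1$ there is a $k$-local derivation with $t=O(m2^h)$ and $s=O(m^32^{2m/(k+h)})$.
\end{enumerate}
Hence, for $k\ge2$, the least total size of a $k$-local derivation of $\naf a$ is
\[
2^{\Theta(\log m+\min\{\sqrt m,\;m/k\})}.
\]
These results have three consequences.
\begin{enumerate}
\item The Elimination of s-implications preserves strong equivalence. No further rules of this kind can make the calculus of \cite{WZ05} subexponential.
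\item The polynomial calculus of \cite{BDFZ01} has no counterpart of bounded locality for $\dw$, even on normal programs. On positive programs the same holds for every semantics that extends the generalized closed world assumption \cite{Min82}.
\item On our programs, steps of bounded locality reduce the cost from $2^{\Theta(m)}$ to $2^{\Theta(\sqrt m)}$, and no further.
\end{enumerate}

Several ideas in the proofs come from elsewhere. Locality is an instance of Woltran's head-relativized equivalence \cite{Wol08}. The programs use saturation in the manner of \cite{EG95}. Extracting a decision list for parity from a proof is a method from the study of quantified Boolean formulas \cite{BJ12,BCJ15,BBM20}. Our estimate for such lists combines the satisfiability coding lemma \cite{PPZ99} with Schuler's width reduction \cite{Sch05}. The upper bound adapts the usual block construction of depth-three circuits for parity, with Bennett's device of computing, copying and uncomputing \cite{Ben73}.

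Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:local} defines local transformations, and Section~\ref{sec:programs} presents the two programs. The three results above are proved in Sections~\ref{sec:unfold}, \ref{sec:lower} and \ref{sec:upper}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All programs are propositional, all sets of atoms are finite, and logarithms are to base~$2$. A \emph{rule} has the form $A\la B,\naf C$, where $A,B,C$ are sets of atoms and the head $A$ is nonempty and is read as a disjunction. A \emph{program} is a finite set of rules. It is \emph{normal} if every head is a single atom, and \emph{positive} if every $C$ is empty.

The \emph{reduct} $Q^Y$ consists of the rules $A\la B$ such that $A\la B,\naf C$ is in $Q$ and $C\cap Y=\emptyset$. We write
\[
\Mod(Q,Y)=\{X\subseteq Y\mid X\models Q^Y\}.
\]
The set $Y$ is a \emph{model} of $Q$ if $Y\in\Mod(Q,Y)$, and a \emph{stable model} if $\Mod(Q,Y)=\{Y\}$. A pair $(X,Y)$ \emph{violates} $A\la B,\naf C$ if $B\subseteq X$ and $A\cap X=C\cap Y=\emptyset$. Note that removing an atom from $X$ can newly violate only rules with that atom in the head.

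Programs $Q$ and $Q'$ are \emph{strongly equivalent} \cite{LPV01} if $Q\cup R$ and $Q'\cup R$ have the same stable models for every program $R$. They are \emph{uniformly equivalent} if this holds whenever $R$ is a set of atomic facts.

The set $\TW$ of \cite{WZ05} consists of five transformations.
\begin{itemize}
\item {\bf Unfolding} a rule $A\la b,B,\naf C$ on $b\notin B$ replaces it by the resolvents $A\cup(A'-\{b\})\la B,B',\naf C,\naf C'$, one for each rule $A'\la B',\naf C'$ of the program with $b\in A'$.
\item {\bf Elimination of tautologies} deletes a rule with $A\cap B\ne\emptyset$.
\item {\bf Elimination of s-implications} deletes $A'\la B',\naf C'$ if there are another rule $A\la B,\naf C$ in the program and a set $E\subseteq C'$ with $A\subseteq A'\cup E$, $B\subseteq B'$ and $C\subseteq C'-E$. (This formal wording follows \cite{EFTW04}.)
\item {\bf Positive reduction} deletes a literal $\naf c$ from a rule if $c$ occurs in no head.
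\item {\bf Negative reduction} deletes $A\la B,\naf C$ if the program has a fact $A'\la$ with $A'\subseteq C$.
\end{itemize}
$\dw$ is the weakest semantics, in the sense of \cite{BD99}, that is invariant under $\TW$. We use only one consequence of this definition: if $\TW$ transforms $P$ into a program in which $a$ occurs in no head, then $\naf a\in\dw(P)$.

\begin{definition}
A \emph{derivation} of $\naf a$ from $P$ is a sequence of programs $P=Q_0,Q_1,\dots,Q_t$ such that $a$ occurs in no head of $Q_t$. \emph{Step $i$} is the passage from $Q_i$ to $Q_{i+1}$. The \emph{length} of the derivation is $t$, its \emph{width} is $\max_i|Q_i|$, and its \emph{size} is $\sum_i|Q_i|$.
\end{definition}
Each result below specifies which steps are permitted.

\section{Local Transformations}\label{sec:local}

Transformations differ in how much of the program they assume to be complete.

\begin{example}
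In the presence of $l\vee p\la$, the rule $b\vee l\la\naf p$ may be deleted whatever other rules there are. This is the motivating example of \cite{WZ05}. In contrast, Unfolding turns $\{c\la b;\ b\la\naf d\}$ into $\{c\la\naf d;\ b\la\naf d\}$. If the facts $b$ and $d$ are added, only the first program derives $c$. The step assumes that all the rules for $b$ are known.
\end{example}

\begin{definition}\label{def:local}
For a set $D$ of atoms, write $Q\equiv_DQ'$ if $Q\cup R$ and $Q'\cup R$ have the same stable models for every program $R$ with no atom of $D$ in a head. A step from $Q$ to $Q'$ is \emph{$k$-local} if $Q\equiv_DQ'$ for some $D$ that has at most $k$ atoms in the union of the stable models of $Q$. A derivation is $k$-local if all its steps are.
\end{definition}

The relation $\equiv_\emptyset$ is strong equivalence, and $Q\equiv_DQ'$ remains true when $D$ is enlarged. A $k$-local step preserves the stable models, so its inverse is also $k$-local. It may introduce any number of new atoms, provided that they are false in all stable models.

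We need a description of $\equiv_D$ by models. Write $X'\le_DX$ if $X-D\subseteq X'\subseteq X$. This is a partial order. A set $Y$ is \emph{$D$-total} for $Q$ if it is a model of $Q$ and no other $X\in\Mod(Q,Y)$ has $X\le_DY$. Two families of sets are \emph{$D$-matched} if, for each member $X$ of either one, the other has a member $X'\le_DX$. The next lemma restates a special case of Woltran's characterization \cite{Wol08}. We include a proof for completeness.

\begin{lemma}\label{lem:criterion}
$Q\equiv_DQ'$ if and only if every $Y$ satisfies one of the following conditions:
\begin{enumerate}
\item $Y$ is $D$-total for neither program;
\item $\Mod(Q,Y)$ and $\Mod(Q',Y)$ are $D$-matched.
\end{enumerate}
In that case the two programs have the same $D$-total sets.
\end{lemma}

\begin{proof}
Assume $Q\equiv_DQ'$. A set $Y$ is $D$-total for $Q$ exactly when it is a stable model of $Q\cup\{e\la\;\mid e\in Y-D\}$. So the programs have the same $D$-total sets. Let $Y$ be one of them. It belongs to both families. For $X\in\Mod(Q',Y)$ with $X\ne Y$, put
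\[
R=\{e\la\;\mid e\in X-D\}\cup\{e\la e'\mid e\in Y-D,\ e'\in Y-X\}.
\]
Since $X\models R$, the set $Y$ is not stable for $Q'\cup R$, and hence not for $Q\cup R$. But $Y$ is a model of $Q\cup R$. So some $X'\in\Mod(Q,Y)$ other than $Y$ satisfies $R$. If $X'$ met $Y-X$, it would contain $Y-D$, contrary to totality. Thus $X'\le_DX$, and condition 2 follows by symmetry.

Conversely, assume the conditions. Let $R$ have no atom of $D$ in a head, and let $Y$ be stable for $Q\cup R$. Observe that $X\models R^Y$ and $X'\le_DX$ imply $X'\models R^Y$. Hence $Y$ is $D$-total for $Q$, and condition 2 holds. By the same observation, each member of $\Mod(Q\cup R,Y)$ contains a member of $\Mod(Q'\cup R,Y)$, and conversely. The first family is $\{Y\}$, so the second is $\{Y\}$ too. The other direction is symmetric.
\end{proof}

It suffices to check the conditions for sets of atoms that occur in $Q\cup Q'$, because adding other atoms to $Y$ preserves each condition.

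We now apply the lemma to the known transformations.

\begin{lemma}\label{lem:unfold}
Let $Q'$ be obtained from $Q$ by unfolding $r$ on $b$. Then $\Mod(Q,Y)\subseteq\Mod(Q',Y)$ for every $Y$. If $X$ belongs to the second family but not to the first, then $(X,Y)$ violates $r$, $b\in X$, and $X-\{b\}\in\Mod(Q,Y)$.
\end{lemma}

\begin{proof}
The inclusion holds because resolution is sound. For $X$ in the difference, $r$ is the only rule of $Q$ violated by $(X,Y)$. So $b\in X$, and $(X-\{b\},Y)$ does not violate $r$. If this pair violated another rule $r'$ of $Q$, the head of $r'$ would meet $X$ in exactly $\{b\}$. Then $(X,Y)$ would violate the resolvent of $r$ and $r'$, which is in $Q'$.
\end{proof}

Call a step between $Q$ and $Q'$ a \emph{pruning} of a set $U$ of atoms if
\begin{itemize}
\item in both programs, every rule whose head meets $U$ has a positive body atom in $U$; and
\item the programs become equal when we delete all rules with a positive body atom in $U$ and all literals $\naf c$ with $c\in U$.
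\end{itemize}
Positive reduction is a pruning. So are the transformations \emph{failure} and \emph{loop detection} of \cite{BDFZ01}. The first deletes a rule with a positive body atom that occurs in no head. The second deletes the rules for a set $U$ that satisfies the first condition.

\begin{lemma}\label{lem:prune}
For a pruning of $U$, the families $\Mod(Q,Y)$ and $\Mod(Q',Y)$ are closed under $X\mapsto X-U$, and they are equal if $Y\cap U=\emptyset$. Consequently no stable model meets $U$, and the step is $0$-local.
\end{lemma}

\begin{proof}
A rule violated by $(X-U,Y)$ has no positive body atom in $U$. So its head misses $U$, and $(X,Y)$ violates it too. If $Y\cap U=\emptyset$, the deletions in the definition change neither family. Finally, a set that meets $U$ is $U$-total for neither program, so $Q\equiv_UQ'$ by Lemma~\ref{lem:criterion}.
\end{proof}

\begin{proposition}\label{prop:known}
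\begin{enumerate}
\item Unfolding is $1$-local. Every other transformation in $\TW$ is a pruning or a strongly equivalent replacement, and so is $0$-local.
\item Let $P$ be a normal program with $n$ occurrences of literals. If $a$ is false in its well-founded model, then $\naf a$ has a $0$-local derivation from $P$ of length and width at most $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For Unfolding, apply Lemmas~\ref{lem:criterion} and \ref{lem:unfold} with $D=\{b\}$. No pair violates a tautology. A pair $(X,Y)$ with $X\subseteq Y$ that violates an s-implication of $r$ also violates $r$. Negative reduction is a special case of the Elimination of s-implications. So these three transformations leave every $\Mod(Q,Y)$ unchanged (cf.\ \cite{EFTW04}).

(2) The calculus of \cite{BDFZ01} consists of the two reductions, failure, loop detection and \emph{success}. The last deletes a positive body atom that is a fact, and preserves strong equivalence. Each of the five decreases the number of occurrences of literals. When none applies, the atoms outside the heads are exactly those false in the well-founded model \cite[Lemma~22 and Theorem~23]{BDFZ01}.
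\end{proof}

\section{The Parity Programs}\label{sec:programs}

Our programs choose $m$ bits and compute their parity twice. One computation makes all its atoms true if the parity is odd, and the other does so if it is even. The atom $a$ requires both to happen.

Fix $m\ge1$. The set $V$ consists of the atom $a$, the \emph{input atoms} $x_j^d$ for $1\le j\le m$, and the atoms $p^v_{j,e}$ for $0\le j\le m$, where $d,e,v\in\{0,1\}$. The atoms $p^v_{j,e}$ with a fixed $v$ form \emph{ladder} $v$, and $j$ is their \emph{level}. Let $L_m$ consist of the following rules, for all $d,e,v$ and $1\le j\le m$:
\[
\begin{array}{rcl}
p^v_{0,0}&\la&\\
p^v_{j,e\oplus d}&\la&p^v_{j-1,e},\;x_j^d\\
p^v_{0,1}&\la&p^v_{m,1-v}\\
a&\la&p^0_{0,1},\;p^1_{0,1}\\
p^v_{0,1}&\la&a
\end{array}
\]
Define
\[
P_m=L_m\cup\{x_j^0\vee x_j^1\la\;\mid 1\le j\le m\},\qquad
N_m=L_m\cup\{x_j^d\la\naf x_j^{1-d}\mid 1\le j\le m,\ d=0,1\}.
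\]
They have $6m+5$ atoms, and $9m+7$ and $10m+7$ rules respectively. From now on, $P$ denotes either of them.

For $y\in\{0,1\}^m$ let $\pi_j(y)=y_1\oplus\dots\oplus y_j$, with $\pi_0(y)=0$, and let $\pi(y)=\pi_m(y)$. We call $p^v_{j,e}$ \emph{right} for $y$ if $e=\pi_j(y)$, and \emph{wrong} otherwise. Put
\[
\begin{array}{rcl}
I_y&=&\{x_1^{y_1},\dots,x_m^{y_m}\},\\
W_y&=&I_y\cup\{\text{all atoms of both ladders}\},\\
Z_y&=&W_y\cup\{a\},\\
M_y&=&W_y-\{\text{the wrong atoms of ladder }\pi(y)\}.
\end{array}
\]

\begin{lemma}\label{lem:models}
The models of $L_m$ within $V$ whose set of input atoms is $I_y$ are $M_y$ and $Z_y$. Moreover, $\Mod(P,Z_y)=\{M_y,Z_y\}$, and the stable models of $P$ are the sets $M_y$. Their union is $V-\{a\}$.
\end{lemma}

\begin{proof}
From $I_y$ the first two kinds of rules derive all right atoms. For $v\ne\pi(y)$ these include $p^v_{m,1-v}$, which yields $p^v_{0,1}$ and then all of ladder $v$. The resulting set $M_y$ is closed under $L_m$. Adding $a$ or a wrong atom of ladder $\pi(y)$ yields $p^{\pi(y)}_{0,1}$, and then all of $Z_y$. This proves the first claim. The second follows, because a subset of $Z_y$ satisfies the remaining rules of $P^{Z_y}$ exactly when it contains $I_y$.

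Every model of $P_m$ contains some $M_y$, and these sets are pairwise incomparable. So they are its stable models. A stable model of $N_m$ contains exactly one atom of each pair $x_j^0,x_j^1$. For a set with input atoms $I_y$, the reduct of $N_m$ has the least model $M_y$. Finally, every input atom is in some $I_y$, and ladder $v$ is contained in $M_y$ when $\pi(y)\ne v$.
\end{proof}

Both lower bounds rest on one observation: \emph{any atom of $Z_y-M_y$ other than $a$ reveals $\pi(y)$}, since it lies in ladder $\pi(y)$. First we check that $\naf a$ can be derived at all.

\begin{proposition}\label{prop:derivable}
There is a derivation of $\naf a$ from $P$ by $\TW$ of size $2^{O(m)}$. In particular, $\naf a\in\dw(P)$.
\end{proposition}

\begin{proof}
For each $b\in V$ in turn, delete all tautologies and then unfold on $b$ every rule with $b$ in its positive body. The new rules contain neither $b$ nor an earlier atom in their positive bodies. We reach a program $Q$ without positive body atoms, which still contains $P-L_m$. By Proposition~\ref{prop:known}, its stable models are the sets $M_y$.

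Let $P=N_m$. Then $Q$ is normal, and only input atoms occur under negation. Consider a rule $a\la\naf C$ of $Q$. Every $M_y$ satisfies it, so $C$ meets every $I_y$. Hence $C$ contains some pair $x_j^0,x_j^1$, and the rule is an s-implication of $x_j^0\la\naf x_j^1$.

Let $P=P_m$. Then $Q$ consists of disjunctive facts. Consider a fact with head $\{a\}\cup A$, where $a\notin A$. The set $A$ meets every minimal model $M_y$, so $V-A$ is not a model of $Q$. Hence some fact of $Q$ has its head inside $A$, and the given fact is an s-implication of it.

In both cases all rules with $a$ in the head can be deleted. There are at most $8^{|V|}$ rules over $V$, which gives the bound.
\end{proof}

The well-founded model of $N_m$ leaves $a$ undefined. Indeed, the least model of $N_m^Y$ is $\{p^0_{0,0},p^1_{0,0}\}$ for $Y=V$, and it is $V$ whenever $Y$ has no input atom. So on $N_m$ the conclusion $\naf a$ is due to s-implication, and $\dw$ goes beyond the well-founded model. We use only the definition of $\dw$, and none of the equivalences with other semantics stated in \cite{WZ05}.

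\section{A Lower Bound for Unfolding}\label{sec:unfold}

We first keep Unfolding and strengthen the simplification rules as far as strong equivalence permits. The intermediate programs may be arbitrarily large.

\begin{theorem}\label{thm:unfold}
Suppose that a derivation of $\naf a$ from $P_m$ or $N_m$ consists of $u$ unfoldings, $u'$ inverse unfoldings, and any number of prunings and strongly equivalent replacements. Then
\[
(u+1)(u'+1)\ge2^{m/2}.
\]
\end{theorem}

By Proposition~\ref{prop:derivable}, this is optimal up to the constant in the exponent.

For a derivation $Q_0,\dots,Q_t$ we write $\cM_i(y)=\Mod(Q_i,Z_y)$. A \emph{subcube} is a subset of $\{0,1\}^m$ obtained by fixing some coordinates. Two points are \emph{neighbours} if they differ in one coordinate. Membership of a given atom in $Z_y$ or $W_y$ is either constant or a literal in $y$. Hence the points $y$ for which $(Z_y,Z_y)$ violates a given rule form a subcube or the empty set. The same holds for $(W_y,Z_y)$.

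\begin{proof}[Proof of Theorem~\ref{thm:unfold}]
Say that $y$ is \emph{present} at time $i$ if $Z_y\in\cM_j(y)$ for all $j\le i$. A present point is \emph{settled} at time $i$ if $W_y\in\cM_i(y)$. At time $0$ every point is present and none is settled. At time $t$ every present point is settled, because $a$ occurs in no head. Let $\tau$ be the first time at which every present point is settled. We consider only steps $i<\tau$.

Let $y$ be present at time $i$. A strongly equivalent replacement leaves $\cM_i(y)$ unchanged, by Lemma~\ref{lem:criterion} with $D=\emptyset$. For a pruning of $U$ we have $U\cap V\subseteq\{a\}$ by Lemmas~\ref{lem:prune} and \ref{lem:models}. If $a\in U$, Lemma~\ref{lem:prune} shows that every present point is settled at time $i$, contrary to $i<\tau$. So $U\cap Z_y=\emptyset$, and again $\cM_i(y)$ is unchanged. Using Lemma~\ref{lem:unfold} for the remaining steps, we obtain by induction:
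\begin{equation}\label{eq:above}
\text{if $y$ is present at time $i\le\tau$, every member of $\cM_i(y)$ contains $M_y$.}
\end{equation}

A point can cease to be present only at an inverse unfolding. Let step $i$ be one, with rule $r\in Q_{i+1}$ and atom $b$. Put
\[
\Gamma_i=\{y\mid (Z_y,Z_y)\text{ violates }r\}.
\]
By Lemma~\ref{lem:unfold}, the present points that leave at this step are exactly those in $\Gamma_i$. Each of them has $b\in Z_y$ and $Z_y-\{b\}\in\cM_i(y)$. If $b=a$, they are all settled at time $i$. Otherwise they all have the same parity, by (\ref{eq:above}).

A point can become settled only at an unfolding. Let step $i$ be one, with rule $r\in Q_i$ and atom $b$. Put
\[
\Delta_i=\{y\mid (W_y,Z_y)\text{ violates }r\}.
\]
No point of $\Delta_i$ is settled at time $i$. By Lemma~\ref{lem:unfold}, a point that becomes settled at this step lies in $\Delta_i$, and it has $b\in W_y$ and $W_y-\{b\}\in\cM_i(y)$. By (\ref{eq:above}), all such points have the same parity.

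Now let $\ell(y)\le\tau$ be the last time at which $y$ is present. If $\ell(y)<\tau$, put $\Gamma(y)=\Gamma_{\ell(y)}$. If $y$ is settled at time $\ell(y)$, put $\Delta(y)=\Delta_i$ for the last step $i<\ell(y)$ at which it becomes settled. In the remaining cases let $\Gamma(y)$, respectively $\Delta(y)$, be $\{0,1\}^m$. Then
\[
S(y)=\Gamma(y)\cap\Delta(y)
\]
is a subcube containing $y$, and at most $(u+1)(u'+1)$ different subcubes arise.

We claim that $y'\notin S(y)$ or $y\notin S(y')$ for any two neighbours $y,y'$.

Case 1. $\ell(y)\ne\ell(y')$, say $\ell(y)<\ell(y')$. Then $y'$ is present at time $\ell(y)$ and does not leave at that step. So $y'\notin\Gamma(y)$.

Case 2. $\ell(y)=\ell(y')=\ell$. Both points are settled at time $\ell$. This is clear if $\ell=\tau$. Otherwise it holds because they leave together and have different parities. The last steps at which they become settled are different, again by parity. Say the step $i$ for $y$ is the later one. Then $y'$ is settled at time $i$, so $y'\notin\Delta_i=\Delta(y)$.

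Let $d(y)$ be the number of coordinates fixed by $S(y)$. This is also the number of neighbours of $y$ outside $S(y)$. There are $m2^{m-1}$ pairs of neighbours, so the average of $d(y)$ is at least $m/2$. By convexity,
\[
2^{m/2}\le2^{-m}\sum_y2^{d(y)}=\sum_y\frac1{|S(y)|}\le(u+1)(u'+1),
\]
since each subcube contributes at most $1$ to the last sum.
\end{proof}

\section{A Lower Bound for All Local Transformations}\label{sec:lower}

Theorem~\ref{thm:unfold} leaves open the possibility of replacing Unfolding by something better, as was done in \cite{BDFZ01}. Our main theorem limits what any local replacement can achieve.

\begin{theorem}\label{thm:lower}
Let $k\ge0$. If $\naf a$ has a $k$-local derivation from $P_m$ or $N_m$ of length $t$ and width $s$, then
\[
(k+\log t+2)(\log s+3)\ge m/2.
\]
\end{theorem}

The proof needs two lemmas. The first turns a derivation into a procedure for computing parity. A CNF is a formula in conjunctive normal form.

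\begin{lemma}\label{lem:extract}
Given such a derivation, there is a list of at most $t2^{k+1}$ CNFs in $y_1,\dots,y_m$, each with at most $s$ clauses and each labelled by a bit, with the following property. Every $y$ satisfies some member of the list, and the first member it satisfies has label $\pi(y)$.
\end{lemma}

\begin{proof}
Let $D_i$ witness the locality of step $i$. All the $Q_i$ have the stable models of $P$. By Lemma~\ref{lem:models} we may therefore assume that $a\in D_i$, and we have $|D_i\cap V|\le k+1$.

Say that $y$ is \emph{intact} at time $i$ if
\[
Z_y\in\cM_i(y),\qquad W_y\notin\cM_i(y),\qquad\text{and every member of $\cM_i(y)$ contains $M_y$.}
\]
Every point is intact at time $0$. None is intact at time $t$, because $a$ occurs in no head of $Q_t$.

Suppose that $y$ is intact at time $i<t$ and that $Z_y$ is $D_i$-total for $Q_i$. By Lemma~\ref{lem:criterion}, $Z_y$ is $D_i$-total for $Q_{i+1}$, and the families $\cM_i(y)$ and $\cM_{i+1}(y)$ are $D_i$-matched. Since $a\in D_i$, the point $y$ is intact at time $i+1$. Consequently there is a least $i=i(y)<t$ such that $Z_y$ is not $D_i$-total for $Q_i$, and $y$ is intact at that time.

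Consider the pairs $(i,E)$ where $i<t$ and $E\subseteq D_i$ consists of a nonempty subset of one ladder, possibly together with $a$. There are at most $t2^{k+1}$ of them. Label each by the number of its ladder, and list them by increasing $i$. With $(i,E)$ associate the condition
\[
Z_y-E\in\cM_i(y).
\]
Membership of an atom in $Z_y$ or $Z_y-E$ is constant or a literal in $y$. So the condition is a CNF with at most one clause for each rule of $Q_i$.

Fix $y$. It satisfies no condition with $i<i(y)$, since $Z_y$ is then $D_i$-total for $Q_i$. Now let $i=i(y)$. The set $Z_y$ is a model of $Q_i$ that is not $D_i$-total. So $Z_y-E\in\cM_i(y)$ for some nonempty $E\subseteq D_i\cap Z_y$. Since $y$ is intact, every such $E$ is disjoint from $M_y$ and different from $\{a\}$. Hence every such pair $(i,E)$ is in the list and has label $\pi(y)$.
\end{proof}

For a CNF $\varphi$ in $n$ variables and $y\models\varphi$, let $\sens(\varphi,y)$ be the number of neighbours of $y$ that falsify $\varphi$. Put
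\[
\Phi_w(\varphi)=2^{-n}\sum_{y\models\varphi}2^{\sens(\varphi,y)/w}.
\]

\begin{lemma}\label{lem:coding}
If $\varphi$ has at most $s\ge1$ clauses and $w=\lceil\log s\rceil+2$, then $\Phi_w(\varphi)\le2$.
\end{lemma}

\begin{proof}
Discard tautological clauses, and call a clause \emph{long} if it has more than $w$ literals. Put $q=1-2^{1-w}$. We show by induction on $n+l$ that $\Phi_w(\varphi)\le q^{-l}$ whenever $\varphi$ has at most $l$ long clauses. This suffices, since $q^s\ge1-s2^{1-w}\ge1/2$.

If there is no long clause, we use the argument of \cite{PPZ99}. Assign the variables in a uniformly random order. Call a variable \emph{forced} if, at its turn, it occurs in a clause whose other literals are already false. Set a forced variable so as to satisfy such a clause, and set any other variable at random. Given the order, a solution $y$ is produced with probability $2^{F-n}$, where $F$ is the number of variables forced along $y$. A variable counted in $\sens(\varphi,y)$ supplies the only true literal of some clause. It comes last in that clause with probability at least $1/w$. So the mean of $F$ is at least $\sens(\varphi,y)/w$. By convexity, $y$ is produced with probability at least $2^{\sens(\varphi,y)/w-n}$. Summing over $y$ gives $\Phi_w(\varphi)\le1$.

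Otherwise, let $\gamma$ be the disjunction of $w$ literals of a long clause. Let $\varphi'$ be $\varphi$ with that clause replaced by $\gamma$. Let $\varphi''$ be the CNF in $n-w$ variables obtained from $\varphi$ by making $\gamma$ false. A solution of $\varphi$ that satisfies $\gamma$ is a solution of $\varphi'$, and $\sens(\varphi,y)\le\sens(\varphi',y)$ because $\varphi'$ implies $\varphi$. Any other solution $y$ restricts to a solution $y''$ of $\varphi''$, with $\sens(\varphi,y)\le w+\sens(\varphi'',y'')$. Therefore
\[
\Phi_w(\varphi)\le\Phi_w(\varphi')+2^{1-w}\Phi_w(\varphi'')\le q^{1-l}+(1-q)q^{-l}=q^{-l}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi_1,\dots,\varphi_T$ be the list of Lemma~\ref{lem:extract}, and let $\varphi_{j(y)}$ be the first member satisfied by $y$. Neighbours $y,y'$ have different parities, so $j(y)\ne j(y')$. If $j(y)<j(y')$, then $y'$ falsifies $\varphi_{j(y)}$. Thus the average of $\sens(\varphi_{j(y)},y)$ is at least $m/2$. With $w$ as in Lemma~\ref{lem:coding}, convexity gives
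\[
2^{m/(2w)}\le2^{-m}\sum_y2^{\sens(\varphi_{j(y)},y)/w}\le\sum_{j=1}^T\Phi_w(\varphi_j)\le2T\le t2^{k+2}.
\]
Take logarithms and use $w\le\log s+3$.
\end{proof}

\section{Matching Derivations}\label{sec:upper}

In this section we show that the trade-off in Theorem~\ref{thm:lower} is the right one for our programs.

\begin{theorem}\label{thm:upper}
For all integers $k\ge2$ and $h\ge1$, the literal $\naf a$ has $k$-local derivations from $P_m$ and from $N_m$ of length $O(m2^h)$ and width $O(m^32^{2m/(k+h)})$. The implied constants are absolute.
\end{theorem}

The idea is to add models to the reduct at $Z_y$, one atom at a time, until $W_y$ is reached. The difficulty is that the missing atoms lie in ladder $0$ for even $y$ and in ladder $1$ for odd $y$. We first give the odd points, in batches, a model whose missing atoms lie in ladder $0$. After that, all points can be treated together.

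\subsection{Programs with Prescribed Models}

Let $f$ be a new atom and put $\mathit{Con}=\{f\la x_j^0,x_j^1,\naf f\mid1\le j\le m\}$. In this section $\cE$ ranges over families of sets $X$, each of which satisfies $I_y\subseteq X\subseteq W_y$ for some $y$. We write
\[
\cE_y=\{M_y\}\cup\{X\in\cE\mid I_y\subseteq X\subseteq W_y\}.
\]
Let $\Pi$ be a CNF over $V$ whose models are the models of $P_m$ together with the members of $\cE$. Since $V$ is a model, every clause has a positive literal. So $\Pi$ can be read as a positive program. Define
\[
Q[\cE]=\mathit{Con}\cup\{A\la B,\naf a\mid(A\la B)\in P_m\}\cup\Pi.
\]
The choice of $\Pi$ affects only the number of rules. For $\cE=\emptyset$ we take $\Pi=P_m$.

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item $P$ can be transformed into $Q[\emptyset]$ by $m+1$ steps that are $1$-local, through programs with $O(m)$ rules.
\item Let $D_0$ be a set of ladder atoms. Suppose that, for each $y$, either $\cE_y$ and $\cE'_y$ are $D_0$-matched, or each of them has a member $X\le_{D_0}W_y$. Then $Q[\cE]\equiv_DQ[\cE']$ for $D=D_0\cup\{a,f\}$.
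\item If $\cE$ contains every $W_y$, then $Q[\cE]\equiv_{\{a,f\}}Q'$ for a program $Q'$ with $O(m)$ rules in which $a$ occurs in no head.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:criterion}, always with $f\in D$. In all the programs involved, a rule with head $f$ has $\naf f$ in its body. So no set containing $f$ is $D$-total, and it suffices to consider $Y\subseteq V$.

(1) For $j=1,\dots,m$, replace the rules with head in $\{x_j^0,x_j^1\}$ by $x_j^0\vee x_j^1\la$ and the $j$th rule of $\mathit{Con}$. Take $D=\{x_j^0,f\}$. If $Y$ contains neither $x_j^0$ nor $x_j^1$, it is a model of neither program. If it contains both and is a model of one of the programs, then $Y-\{x_j^0\}$ satisfies the reduct of that program. So in these cases $Y$ is $D$-total for neither. If $Y$ contains exactly one of the two atoms, the reducts have the same models within $Y$. We reach $P_m\cup\mathit{Con}$, which is strongly equivalent to $Q[\emptyset]$.

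(2) If $a\notin Y$, both reducts contain $P_m$, which implies both CNFs. So they have the same models. If $a\in Y$, then $Y$ is a model of either program exactly when it is a model of $P_m\cup\mathit{Con}$. By Lemma~\ref{lem:models} this means $Y=Z_y$ for some $y$. Moreover,
\[
\Mod(Q[\cE],Z_y)=\cE_y\cup\{Z_y\},
\]
and likewise for $\cE'$. The two alternatives in the hypothesis give conditions 2 and 1 of Lemma~\ref{lem:criterion}, respectively.

(3) Let $Q'$ be $P_m\cup\mathit{Con}$ with the rule for $a$ replaced by $f\la p^0_{0,1},p^1_{0,1},\naf f$. If $a\notin Y$, the reducts have the same models within $Y$. If $a\in Y$, then $Y$ is not $\{a,f\}$-total for $Q'$, because $a$ occurs in no head. Nor is it $\{a,f\}$-total for $Q[\cE]$, because $W_y\in\Mod(Q[\cE],Z_y)$ for every $y$.
\end{proof}

\subsection{The Construction}

Let $\Lambda=\{0,\dots,m\}$ and $[l]=\{0,\dots,l-1\}$. For $J\subseteq\Lambda$, let $X^v_J(y)$ be $W_y$ without the wrong atoms of ladder $v$ at the levels in $J$. Thus $X^v_\emptyset(y)=W_y$ and $X^{\pi(y)}_\Lambda(y)=M_y$.

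Put $g=\lceil m/(\lfloor k/2\rfloor+h)\rceil$, so that $g\le2m/(k+h)+1$. The \emph{checkpoints} are $m$ and the positive multiples of $g$ below $m$. There are at most $\lfloor k/2\rfloor+h$ of them. Split them into sets $K$ and $G$ with $|K|\le\lfloor k/2\rfloor$, $|G|\le h$ and $m\in G$.

For each $c:G\to\{0,1\}$ with $c(m)=1$, define the \emph{batch}
\[
\beta_c=\{y\mid\pi_j(y)=c(j)\text{ for all }j\in G\}.
\]
The batches partition the odd points, and there are at most $2^{h-1}$ of them. Order the functions $c$ lexicographically. For $0\le i\le m+1$ put
\[
\begin{array}{rcl}
\cF_c&=&\{X^0_\Lambda(y)\mid y\in\beta_{c'}\text{ for some }c'<c\},\\[2pt]
\cF_c^+&=&\{X^0_\Lambda(y)\mid y\in\beta_{c'}\text{ for some }c'\le c\},\\[2pt]
\cC_{c,i}&=&\{X^1_{K\cup[l]}(y)\mid y\in\beta_c,\ i\le l\le m+1\},\\[2pt]
\cH_i&=&\{X^0_{[l]}(y)\mid y\in\{0,1\}^m,\ i\le l\le m+1\}.
\end{array}
\]

\begin{lemma}\label{lem:cnf}
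Each of $\cF_c$, $\cF_c^+$ and $\cH_i$ is defined by a CNF over $V$ with $O(m)$ clauses. Each $\cC_{c,i}$ is defined by one with $O(m2^g)$ clauses.
\end{lemma}

\begin{proof}
Let $v$ be the ladder from which atoms are removed. With $O(m)$ clauses we say that $X$ omits $a$, contains the other ladder, contains exactly one atom of each input pair, and contains at least one atom at each level of ladder $v$. The input atoms then determine $y$. Call a level $j$ \emph{open} if $X$ contains exactly one atom $p^v_{j,e}$ there, and say that the level \emph{displays} $e$.

For $\cH_i$ we require that the levels in $[i]$ are open and that the level below an open level is open. Level $0$, if open, must display $0$. An open level $j\ge1$ must display the sum of $y_j$ and the value displayed at level $j-1$. These are $O(m)$ conditions, each on a bounded number of atoms.

For $\cF_c^+$ we take the CNF for $\cH_{m+1}$ and require that level $m$ displays $1$ and that the vector displayed at $G$ is at most $c$. The comparison takes one clause for each $j\in G$ with $c(j)=0$. That clause forbids agreeing with $c$ before $j$ and displaying $1$ at $j$. One more clause excludes $c$ and gives $\cF_c$.

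For $\cC_{c,i}$ we require that the levels in $K\cup[i]$ are open. Of two consecutive members of $\Lambda-K$, the lower must be open if the higher is. This says that the open levels form a set $K\cup[l]$ with $l\ge i$. Level $0$, if open, must display $0$. For $j\ge1$, let $j'$ be the largest member of $\{0\}\cup K\cup G$ below $j$, and put
\[
\sigma_j=z\oplus y_{j'+1}\oplus\dots\oplus y_j.
\]
Here $z$ is $0$ if $j'=0$, is $c(j')$ if $j'\in G$, and is the value displayed at $j'$ if $j'\in K$. We require that level $j$ displays $\sigma_j$ if it is open, and that $\sigma_j=c(j)$ if $j\in G$. By induction on $j$ these conditions give $\sigma_j=\pi_j(y)$, so they define $\cC_{c,i}$. We can read each $y_l$ from $x_l^1$, and a displayed $z$ from $p^1_{j',1}$. So each of the $O(m)$ conditions involves at most $g+3$ atoms and needs at most $2^{g+3}$ clauses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
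Pass to $Q[\emptyset]$ by Lemma~\ref{lem:moves}(1). The atoms $a$ and $f$ are in no stable model, so each later application of Lemma~\ref{lem:moves}(2) is a $|D_0|$-local step. For each $c$ in increasing order, pass through the programs $Q[\cE]$ for the families
\[
\cF_c\cup\cC_{c,m+1},\ \dots,\ \cF_c\cup\cC_{c,0},\quad
\cF_c^+\cup\cC_{c,0},\ \dots,\ \cF_c^+\cup\cC_{c,m+1}.
\]
There are three kinds of steps.
\begin{enumerate}
\item Entering the sequence for $c$ changes no $\cE_y$, because the families $\cC_{c,m+1}$ consist of sets $M_y$. Take $D_0=\emptyset$.
\item A step between $\cC_{c,i+1}$ and $\cC_{c,i}$ adds or removes only sets $X^1_{K\cup[i]}(y)$. The set $X^1_{K\cup[i+1]}(y)$ belongs to both families. So they are $D_0$-matched for $D_0=\{p^1_{i,0},p^1_{i,1}\}$.
\item The middle step changes $\cE_y$ only for $y\in\beta_c$. For these $y$, both families contain $X^1_K(y)$. Let $D_0$ consist of the atoms of ladder $1$ at the levels in $K$. Then $X^1_K(y)\le_{D_0}W_y$ and $|D_0|\le k$.
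\end{enumerate}
After the last batch, $\cE_y=\{M_y,X^0_\Lambda(y)\}$ for every $y$; for even $y$ the two sets coincide. So we may pass to $\cH_{m+1}$ with $D_0=\emptyset$. Continue through $\cH_m,\dots,\cH_0$, using $D_0=\{p^0_{i,0},p^0_{i,1}\}$ as in item~2. The family $\cH_0$ contains every $W_y$, and Lemma~\ref{lem:moves}(3) completes the derivation.

The length is $O(m2^h)$. A disjunction of CNFs can be written as a CNF whose number of clauses is at most the product of theirs. By Lemma~\ref{lem:cnf}, each $\Pi$ therefore needs only $O(m)\cdot O(m)\cdot O(m2^g)$ clauses. This gives the width.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:size}
For $k\ge2$, the least size of a $k$-local derivation of $\naf a$ from $P_m$, or from $N_m$, is
\[
2^{\Theta(\log m+\min\{\sqrt m,\;m/k\})},
\]
with absolute constants for $m\ge2$. It is polynomial in $m$ if and only if $k=\Omega(m/\log m)$.
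\end{corollary}

\begin{proof}
Let $\lambda$ be the logarithm of the size of such a derivation. No $Q_i$ is empty, so $\lambda\ge\log t$. Also $\lambda\ge\log s\ge\log(9m+7)\ge4$. Theorem~\ref{thm:lower} gives $2\lambda(k+2\lambda)\ge m/2$, and hence $\lambda\ge\min\{\sqrt m/4,\;m/(8k)\}$. For the upper bound, apply Theorem~\ref{thm:upper} with $h=1$ and with $h=\lceil\sqrt m\rceil$.
\end{proof}

One may ask whether the lower bound survives when the contexts in Definition~\ref{def:local} are restricted to facts. It does not.

\begin{proposition}\label{prop:uniform}
The literal $\naf a$ has derivations of polynomial size from $P_m$ and from $N_m$ in which one step is a uniformly equivalent replacement and all other steps are $2$-local.
\end{proposition}

\begin{proof}
Put $\cT_i=\{X^0_\Lambda(y)\cap X^1_{[l]}(y)\mid y\in\{0,1\}^m,\ i\le l\le m+1\}$. Checking each ladder as for $\cH_i$ gives a CNF for $\cT_i$ with $O(m)$ clauses.

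We claim that $Q[\emptyset]$ and $Q[\cT_{m+1}]$ are uniformly equivalent. They have the same models. For a model $Y$ we have $\Mod(Q[\emptyset],Y)\subseteq\Mod(Q[\cT_{m+1}],Y)$. If $X$ lies in the difference, then $a\in Y$ and $I_y\subseteq X\cap V\subseteq M_y$ for some $y$. Since $Y\models L_m$, we have $M_y\subseteq Y$. So $X\cup M_y$ belongs to $\Mod(Q[\emptyset],Y)$, differs from $Y$, and satisfies every atomic fact that $X$ does. Thus, whatever facts are added, $Y$ is stable for both programs or for neither.

Now use the families $\emptyset$, $\cT_{m+1},\dots,\cT_0$, $\cT_0\cup\cH_m,\dots,\cT_0\cup\cH_0$, noting that $\cH_{m+1}\subseteq\cT_0$. All steps after the first are $2$-local, as in item~2 of the proof of Theorem~\ref{thm:upper}. Parts 1 and 3 of Lemma~\ref{lem:moves} supply the beginning and the end.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have studied how far the transformation-based computation of $\dw$ can be improved by adding transformations. On two families of programs of linear size, one normal and one positive, the cost of deriving a single negative literal is
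\begin{itemize}
\item $2^{\Theta(m)}$ for $\TW$, even with inverse steps, prunings and all strongly equivalent replacements;
\item $2^{\Theta(\sqrt m)}$ for arbitrary $k$-local steps, for each fixed $k\ge2$;
\item polynomial for $k$-local steps exactly when $k=\Omega(m/\log m)$.
\end{itemize}
The well-founded model of a normal program needs only linearly many $0$-local steps. The further conclusions that s-implication draws on normal programs thus have a cost that no calculus of bounded locality avoids.

These are bounds on a method of computation. The programs themselves are easy to analyse by other means. The upper bounds assert that derivations exist; their steps preserve the stable models, and we do not claim that they preserve $\dw$. The lower bounds do not cover steps that define new atoms true in some stable model. By Proposition~\ref{prop:uniform}, they also fail for these programs once uniformly equivalent replacements are allowed. We do not know whether other programs of size $m$ require $k$-local derivations of size $2^{\Omega(m)}$ for every fixed $k$.

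\begin{thebibliography}{99}

\bibitem{BJ12} V.~Balabanov and J.-H.~R. Jiang. Unified QBF certification and its applications. \emph{Formal Methods in System Design}, 41(1):45--65, 2012.

\bibitem{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem{BBM20} O.~Beyersdorff, J.~Blinkhorn, and M.~Mahajan. Hardness characterisations and size-width lower bounds for QBF resolution. In \emph{Proc.\ LICS}, 2020.

\bibitem{BCJ15} O.~Beyersdorff, L.~Chew, and M.~Janota. Proof complexity of resolution-based QBF calculi. In \emph{Proc.\ STACS}, 2015.

\bibitem{BD99} S.~Brass and J.~Dix. Semantics of (disjunctive) logic programs based on partial evaluation. \emph{Journal of Logic Programming}, 40(1):1--46, 1999.

\bibitem{BDFZ01} S.~Brass, J.~Dix, B.~Freitag, and U.~Zukowski. Transformation-based bottom-up computation of the well-founded model. \emph{Theory and Practice of Logic Programming}, 1(5):497--538, 2001. Numbering as in arXiv:cs/0011013.

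\bibitem{EFTW04} T.~Eiter, M.~Fink, H.~Tompits, and S.~Woltran. Simplifying logic programs under uniform and strong equivalence. In \emph{Proc.\ LPNMR}, 2004.

\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence}, 15:289--323, 1995.

\bibitem{GL91} M.~Gelfond and V.~Lifschitz. Classical negation in logic programs and disjunctive databases. \emph{New Generation Computing}, 9:365--385, 1991.

\bibitem{JO08} M.~J\"arvisalo and E.~Oikarinen. Extended ASP tableaux and rule redundancy in normal logic programs. \emph{Theory and Practice of Logic Programming}, 8, 2008. arXiv:0809.3204.

\bibitem{LPV01} V.~Lifschitz, D.~Pearce, and A.~Valverde. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic}, 2(4):526--541, 2001.

\bibitem{LR06} V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? \emph{ACM Transactions on Computational Logic}, 7(2):261--268, 2006.

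\bibitem{LC07} F.~Lin and Y.~Chen. Discovering classes of strongly equivalent logic programs. \emph{Journal of Artificial Intelligence Research}, 28:431--451, 2007.

\bibitem{Min82} J.~Minker. On indefinite databases and the closed world assumption. In \emph{Proc.\ CADE}, 1982.

\bibitem{PPZ99} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}, 1999.

\bibitem{Prz95} T.~Przymusinski. Static semantics for normal and disjunctive logic programs. \emph{Annals of Mathematics and Artificial Intelligence}, 14:323--357, 1995.

\bibitem{Sch05} R.~Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{Journal of Algorithms}, 54(1):40--44, 2005.

\bibitem{SZ14} Y.~Shen and X.~Zhao. Canonical logic programs are succinctly incomparable with propositional formulas. In \emph{Proc.\ KR}, 2014. arXiv:1412.0320.

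\bibitem{VRS91} A.~Van Gelder, K.~A. Ross, and J.~S. Schlipf. The well-founded semantics for general logic programs. \emph{Journal of the ACM}, 38(3):620--650, 1991.

\bibitem{Wan00} K.~Wang. Argumentation-based abduction in disjunctive logic programming. \emph{Journal of Logic Programming}, 45:105--141, 2000.

\bibitem{WZ05} K.~Wang and L.~Zhou. Comparisons and computation of well-founded semantics for disjunctive logic programs. \emph{ACM Transactions on Computational Logic}, 6(2):295--327, 2005. arXiv:cs/0301010.

\bibitem{Wol08} S.~Woltran. A common view on strong, uniform, and other notions of equivalence in answer-set programming. \emph{Theory and Practice of Logic Programming}, 8(2):217--234, 2008. arXiv:0712.0948.

\bibitem{Won08} K.-S. Wong. Sound and complete inference rules for SE-consequence. \emph{Journal of Artificial Intelligence Research}, 31:205--216, 2008.

\end{thebibliography}

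\end{document}
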